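# A NOTE ON THE ASYMPTOTIC NORMALITY OF A QUADRATIC MEASURE OF DEVIATION

Claude

*Autonomous unpublished manuscript*

## Summary

A short proof is given of the Rosenblatt–Ghorai central limit theorem for the weighted integrated squared error of a two-dimensional density estimate. The weight function is bounded and symmetric with finite second moments, the density is bounded and smooth where the error is measured, and the band width satisfies $nh^2\to\infty$ and $h=o(n^{-1/5})$. Normality follows from one Taylor expansion of a characteristic function, with no Poissonization, blocking, martingales or fourth moments. Ghorai's tail condition is not needed. The same argument covers the statistic for testing independence. Two constants in the published statements are corrected.

## 1. Introduction

Suppose that $X,X_1,X_2,\dots$ are independent random points of the plane with density $f$. For a weight function $W$ and a band width $h=h(n)$, put

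$$
K_u(x)=h^{-2}W\Big(\frac{x-u}{h}\Big),\qquad f_n(x)=\frac1n\sum_{j=1}^nK_{X_j}(x).\tag{1}
$$

We study the limit law of

$$
T_n=nh^2\int (f_n(x)-f(x))^2a(x)\,dx .\tag{2}
$$

Rosenblatt [8] treated compactly supported $W$. Ghorai [5] repaired a step in that argument and admitted unbounded support. His proof Poissonizes the sample, truncates $W$, cuts the plane into blocks and corridors, and checks Liapunov's condition with fourth moments. Berlinet [2] surveys the methods available for such problems.

The simplest earlier approach known to us is that of Hall [6]. He reduces the integrated squared error to a degenerate $U$-statistic. He then applies a martingale central limit theorem, whose conditional variance and Lindeberg conditions are checked by fourth-order moment calculations. Fourth-order quantities also underlie the theorem of de Jong [3] and the bounds obtained through Stein's method by Döbler and Peccati [4] and Liu [7].

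We keep Hall's reduction and replace both the martingale theorem and those calculations by the direct proof of Lemma 1. That lemma is a special case of Hall's theorem on $U$-statistics, so the contribution is its proof. The use of a differential equation for the characteristic function is due to Tikhomirov [10], following Stein [9]. Deleting the terms that depend on a given summand is the device of Barbour, Karoński and Ruciński [1], which Liu [7] applies to degenerate $U$-statistics. Our observation is that here one deletion and one expansion are enough. Degeneracy cancels the unwanted first-order terms exactly, and the remainder can be bounded in absolute value. The only theorem on weak convergence that we quote, apart from Slutsky's lemma, is Lévy's continuity theorem.

Section 2 contains the statements and Section 3 the proofs. Section 4 examines the smoothness assumption.

## 2. Main results

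We use the following assumptions.

**(A1)** $W$ is bounded and integrable, and $\int W=1$.

**(A2)** $f$ is bounded, and there is a constant $C$ such that

$$
|f(x+y)+f(x-y)-2f(x)|\le C|y|^2\qquad\text{for all } y \text{ and all } x \text{ with } a(x)\ne0 .
$$

**(A3)** $W(-z)=W(z)$ and $\int|z|^2|W(z)|\,dz<\infty$.

**(A4)** $a$ is bounded and integrable. It may change sign.

In [5] the bounded density $f$ is assumed to have continuous derivatives up to order two, bounded on $P=\{f>0\}$. If $f$ is twice continuously differentiable on the plane, these bounds extend to the closure of $P$, outside which the derivatives vanish. Taylor's formula then gives (A2) for every $a$. If differentiability is required only inside $P$, then (A2) still holds when $a$ vanishes within a fixed distance of the boundary of $P$. With no condition at that boundary the theorem is false, as Section 4 shows. We do not need the tail conditions (A5) and (A6) of [5], or positive definiteness of the second moments of $W$.

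Define

$$
\mu=\int af\int W^2,\qquad
\sigma^2=2\int a^2f^2\int\Big(\int W(z)W(z+w)\,dz\Big)^2dw .\tag{3}
$$

For symmetric $W$ the last factor is the fourfold convolution $W^{(4)}(0)$. Formula (6) of [5] has $\int a^2f$ in place of $\int a^2f^2$. This is a misprint, since the variance calculation in Lemma 4 of that paper has $f^2$. We assume $\sigma>0$, as the normalization requires.

**THEOREM 1.** *Assume* (A1)–(A4), $nh^2\to\infty$ *and* $h=o(n^{-1/5})$. *Then*

$$
\frac{T_n-\mu}{h\sigma}\xrightarrow{\mathscr D}N(0,1).\tag{4}
$$

For the test of independence, let $f(x)=g_1(x^{(1)})g_2(x^{(2)})$ with marginal densities $g_1,g_2$, and let $W(z)=W_1(z^{(1)})W_2(z^{(2)})$ with $\int W_1=\int W_2=1$. A function with subscript $l=1,2$ is always evaluated at the $l$th coordinate. Put

$$
g_{ln}(x^{(l)})=\frac1{nh}\sum_{j=1}^nW_l\Big(\frac{x^{(l)}-X_j^{(l)}}h\Big),\qquad c_l=\int W_l^2,
$$

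$$
T_n^*=nh^2\int(f_n-g_{1n}g_{2n})^2a,\qquad
\mu_n^*=\mu-h\int(c_1g_2+c_2g_1)fa .\tag{5}
$$

**THEOREM 2.** *Let $f$ and $W$ have this product form. Assume* (A1)–(A4), $h\to0$ *and* $nh^2\to\infty$. *Then*

$$
\frac{T_n^*-\mu_n^*}{h\sigma}\xrightarrow{\mathscr D}N(0,1).\tag{6}
$$

The centering $\mu_n^*$ corrects formula (10) of [5], which omits the factor $\int W^2$ and has different terms of order $h$. The restriction $h=o(n^{-1/5})$ imposed there is not needed for (6).

## 3. Proofs of the theorems

Throughout, $h\to0$ and $nh^2\to\infty$, and $n$ is so large that $n^{-1/2}\le h\le1$. The letter $C$ denotes constants that depend neither on $n$ nor on the arguments of the functions being estimated.

**LEMMA 1.** *Let $H=H_n$ be symmetric measurable functions such that, for all $u,v$,*

$$
\mathrm E\,H(u,X)=0,\qquad |H(u,v)|\le C,\qquad \mathrm E\,|H(u,X)|\le Ch^2 .\tag{7}
$$

*If $2h^{-2}\,\mathrm E\,H^2(X_1,X_2)\to\sigma^2$, then*

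$$
U=\frac1{nh}\sum_{j\ne k}H(X_j,X_k)\xrightarrow{\mathscr D}N(0,\sigma^2).
$$

PROOF. Put $\xi_{jk}=2(nh)^{-1}H(X_j,X_k)$. Then

$$
U=\sum_{j<k}\xi_{jk},\qquad \mathrm E\,|\xi_{12}|\le \frac{Ch}n,\qquad s^2:=\binom n2\mathrm E\,\xi_{12}^2\to\sigma^2 .
$$

Separate the terms that involve $X_1$ or $X_2$:

$$
U=R+D,\qquad D=\xi_{12}+A_1+A_2,\qquad A_j=\sum_{k=3}^n\xi_{jk}.
$$

Here $R$ is a function of $X_3,\dots,X_n$. By (7), $\mathrm E\,H^2(u,X)\le Ch^2$. So, given $X_1$ and $X_2$, the variable $A_1+A_2$ is a sum of $n-2$ independent centered terms, each of variance at most $C/n^2$. Also $\xi_{12}^2\le C/(nh)^2\le C/n$. Hence

$$
\mathrm E\,(D^2\mid X_1,X_2)\le C/n .\tag{8}
$$

Let $\varphi(t)=\mathrm E\,e^{itU}$. By exchangeability and Taylor's formula,

$$
\varphi'(t)=i\binom n2\mathrm E\big[\xi_{12}e^{itU}\big]
=i\binom n2\mathrm E\big[\xi_{12}e^{itR}(1+itA_1+itA_2+it\xi_{12}+\rho)\big],
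$$

where $|\rho|\le t^2D^2/2$. Consider the five terms on the right.

The first three vanish. Indeed, each of $e^{itR}$, $A_1e^{itR}$ and $A_2e^{itR}$ is free of at least one of $X_1,X_2$, and $\xi_{12}$ integrates to zero in that variable.

The fourth equals $-s^2t\,\mathrm E\,e^{itR}$, because $\xi_{12}$ and $R$ are independent. By (8),

$$
|\mathrm E\,e^{itR}-\varphi(t)|\le|t|\,\mathrm E\,|D|\le C|t|n^{-1/2}\le C|t|h .
$$

For the fifth, condition on $X_1,X_2$ and use (8). Its modulus is at most

$$
n^2t^2\,\mathrm E\big(|\xi_{12}|D^2\big)\le Cnt^2\,\mathrm E\,|\xi_{12}|\le Ct^2h .
$$

Thus $|\varphi'(t)+s^2t\varphi(t)|\le Ct^2h$. Since $\varphi(0)=1$,

$$
\big|\varphi(t)-e^{-s^2t^2/2}\big|
=\Big|\int_0^te^{-s^2(t^2-\tau^2)/2}\big(\varphi'(\tau)+s^2\tau\varphi(\tau)\big)\,d\tau\Big|\le C|t|^3h .
$$

The continuity theorem finishes the proof. ∎

The next lemma serves both theorems. For Theorem 1 it is used with $p_u=K_u-\mathrm E\,K_X$.

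**LEMMA 2.** *Assume* (A1) *and* (A4), *and let $f$ be bounded. Let $p_u(x)$ be jointly measurable functions, depending on $n$, such that for all $u,x$*

$$
\mathrm E\,p_X(x)=0,\qquad |p_u(x)-K_u(x)|\le C/h,\tag{9}
$$

$$
\int|p_u(y)|\,dy\le C,\qquad \mathrm E\,|p_X(x)|\le C .\tag{10}
$$

*Put $\bar p=n^{-1}\sum_jp_{X_j}$ and $S_n=nh^2\int\bar p^{\,2}a$. Then $\mathrm E\,S_n=h^2\int(\mathrm E\,p_X^2)\,a$, and*

$$
(S_n-\mathrm E\,S_n)/h\xrightarrow{\mathscr D}N(0,\sigma^2).
$$

PROOF. Let $H(u,v)=h^2\int p_up_va$. By (9), $|p_u|\le Ch^{-2}$, and (7) follows from (9), (10) and Fubini's theorem. We have

$$
S_n=\frac1n\sum_{j=1}^nH(X_j,X_j)+hU .
$$

Since $\mathrm E\,U=0$, the first term has mean $\mathrm E\,S_n$, which gives the stated formula. Its variance is $O(1/n)=o(h^2)$. By Lemma 1, it remains to show that $2h^{-2}\mathrm E\,H^2(X_1,X_2)\to\sigma^2$.

Let $G(u,v)=h^2\int K_uK_va$. The bounds (10) hold for $K$ too, because $W$ is integrable and $f$ is bounded. Hence $\mathrm E\,|G(u,X)|\le Ch^2$. Writing $p_up_v-K_uK_v=(p_u-K_u)p_v+K_u(p_v-K_v)$ shows that $|H-G|\le Ch$. Therefore, at $(X_1,X_2)$,

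$$
|\mathrm E\,H^2-\mathrm E\,G^2|\le Ch\,\mathrm E\,(|H|+|G|)\le Ch^3 .
$$

A change of variable gives $G(u,u-hw)=\int W(z)W(z+w)a(u+hz)\,dz$. Consequently

$$
h^{-2}\mathrm E\,G^2=\iiint W(y)W(y+w)W(z)W(z+w)\,I_h(w,y,z)\,dw\,dy\,dz,
$$

where

$$
I_h(w,y,z)=\int a(u+hy)\,a(u+hz)\,f(u)\,f(u-hw)\,du .
$$

The functions $I_h$ are uniformly bounded. They converge pointwise to $\int a^2f^2$, since $a$ and $f$ are bounded and translation is continuous in $L^1$. The product of the four factors $W$ has absolute integral at most $\|W\|_\infty\|W\|_1^3$. Dominated convergence now gives $2h^{-2}\mathrm E\,G^2\to\sigma^2$. ∎

### 3.1. *Proof of Theorem* 1

Take $p_u=K_u-\mathrm E\,K_X$, so that $\bar p=f_n-\mathrm E\,f_n$. Conditions (9) and (10) hold because $\int|K_u|=\|W\|_1$ and $\mathrm E\,|K_X(x)|\le\|f\|_\infty\|W\|_1$.

Let $V$ be $W$ or $W^2$. By (A1)–(A3), uniformly on $\{a\ne0\}$,

$$
\int V(z)\{f(x-hz)-f(x)\}\,dz
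=\frac12\int V(z)\{f(x+hz)+f(x-hz)-2f(x)\}\,dz=O(h^2).\tag{11}
$$

With $V=W$, this says that the bias $b=\mathrm E\,f_n-f$ is $O(h^2)$ on $\{a\neq0\}$. With $V=W^2$, it gives

$$
\mathrm E\,S_n=\iint W^2(z)f(x-hz)a(x)\,dz\,dx-h^2\int(\mathrm E\,K_X)^2a=\mu+O(h^2).\tag{12}
$$

Expanding the square in (2), we get

$$
T_n=S_n+L_n+B_n,\qquad L_n=2h^2\sum_{j=1}^n\int p_{X_j}ba,\qquad B_n=nh^2\int b^2a .\tag{13}
$$

Here $B_n=O(nh^6)=o(h)$. By (10), $L_n$ is a sum of $n$ independent centered terms, each bounded by $Ch^4$. So $\mathrm E\,L_n^2=O(nh^8)=o(h^2)$. Thus $T_n-\mu=S_n-\mathrm E\,S_n+o_P(h)$, and Lemma 2 gives (4). ∎

### 3.2. *Proof of Theorem* 2

The factors $g_l$ and $W_l$ are bounded and integrable, since $f$ and $W$ are. Put

$$
m_l=\mathrm E\,g_{ln},\qquad
q_{l,u}(x^{(l)})=h^{-1}W_l\Big(\frac{x^{(l)}-u^{(l)}}h\Big)-m_l(x^{(l)}),\qquad p_u=q_{1,u}\,q_{2,u}.
$$

The quantities $|m_l|$, $h|q_{l,u}|$, $\int|q_{l,u}|\,dx^{(l)}$ and $\mathrm E\,|q_{l,X}|$ are at most $C$. The two factors of $p_X(x)$ are independent and centered. Hence (9) and (10) hold.

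Let $\bar q_l=n^{-1}\sum_jq_{l,X_j}$. A sample covariance is unchanged by subtracting constants, so

$$
f_n-g_{1n}g_{2n}=\bar p-\bar q_1\bar q_2 .
$$

Since $\mathrm E\,q_{l,X}^2\le C/h$, independence gives $\mathrm E\,\bar p^{\,2}\le C/(nh^2)$ and $\mathrm E\,(\bar q_1\bar q_2)^2\le C/(nh)^2$ at every point. By the Cauchy–Schwarz inequality and (A4),

$$
\mathrm E\,|T_n^*-S_n|\le Cnh^2\big\{(nh^2)^{-1/2}(nh)^{-1}+(nh)^{-2}\big\}=O(n^{-1/2})=o(h).\tag{14}
$$

To find the mean of $S_n$, put $r_l(x^{(l)})=\int W_l^2(z)g_l(x^{(l)}-hz)\,dz$. Then $h\,\mathrm E\,q_{l,X}^2=r_l-hm_l^2$, and so

$$
\mathrm E\,S_n=\int(r_1-hm_1^2)(r_2-hm_2^2)\,a .\tag{15}
$$

By (11), $\int r_1r_2a=\mu+O(h^2)$. The functions $r_l$ and $m_l$ are uniformly bounded, and by continuity of translation they converge in $L^1(\mathbb R)$ to $c_lg_l$ and $g_l$. Therefore

$$
r_1m_2^2+r_2m_1^2\to(c_1g_2+c_2g_1)f\qquad\text{in }L^1(\mathbb R^2).
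$$

It follows that $\mathrm E\,S_n=\mu_n^*+o(h)$. Together with (14) and Lemma 2, this proves (6). ∎

## 4. Concluding remarks

Smoothness of $f$ entered only through (11). In particular, Theorem 2 holds for every bounded product density if $\mu_n^*$ is replaced by (15).

For Theorem 1 with $a\ge0$, the proof identifies the exact requirement. *Assume* (A1) *and* (A4), *with $a\ge0$, $f$ bounded, $\sigma>0$, $h\to0$ and $nh^2\to\infty$. Then* (4) *holds if and only if*

$$
\mathrm E\,T_n=\mu+o(h).\tag{16}
$$

To see this, note that Lemma 2 and (13) remain valid. The first equality in (12) and continuity of translation give $\mathrm E\,S_n\to\mu$. By the Cauchy–Schwarz inequality and (10),

$$
\mathrm E\,L_n^2\le4nh^4\,\mathrm E\Big[\int|p_X|a\int|p_X|b^2a\Big]\le Ch^2B_n .
$$

Each of (4) and (16) forces $B_n\to0$. For (16), this follows from $\mathrm E\,T_n=\mathrm E\,S_n+B_n$. For (4), it follows because $B_n+O_P(hB_n^{1/2})=T_n-S_n\to0$ in probability. In either case $L_n=o_P(h)$, so $(T_n-\mathrm E\,T_n)/(h\sigma)$ tends in law to $N(0,1)$. The equivalence follows.

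Finally, smoothness inside $\{f>0\}$ alone does not imply (4). Let $f=a$ be the indicator of $(0,1)^2$, and let $W$ be the indicator of $[-\frac12,\frac12]^2$. The first equality in (12) gives $\mathrm E\,S_n=\mu+O(h)$. On the strip $(0,h/4)\times(0,1)$ we have $b\le-\frac14$, so $B_n\ge nh^3/64$. Hence $(\mathrm E\,T_n-\mu)/h\to\infty$, and (4) fails. Some condition at the boundary, such as the one contained in (A2), is therefore unavoidable.

## REFERENCES

[1] Barbour, A. D., Karoński, M. and Ruciński, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs, *J. Combin. Theory Ser. B*, **47**, 125–145.

[2] Berlinet, A. (1999). How to get central limit theorems for global errors of estimates, *Appl. Math.*, **44**, 81–96.

[3] de Jong, P. (1987). A central limit theorem for generalized quadratic forms, *Probab. Theory Related Fields*, **75**, 261–277.

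[4] Döbler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric $U$-statistics using contractions, *Electron. J. Probab.*, **24**, no. 5, 1–43.

[5] Ghorai, J. K. (1982). A note on a quadratic measure of deviation of density estimates, *Ann. Inst. Statist. Math.*, **34**, Part A, 467–477.

[6] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.*, **14**, 1–16.

[7] Liu, W. (2026). Normal approximation for U-statistics with cross-sectional dependence, *J. Econometrics*, **258**, 106325; arXiv:2411.16978.

[8] Rosenblatt, M. (1975). A quadratic measure of deviation of two-dimensional density estimates and a test of independence, *Ann. Statist.*, **3**, 1–14.

[9] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, **2**, 583–602.

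[10] Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, *Theory Probab. Appl.*, **25**, 790–809.
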